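\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\RM}{\mathrm{RM}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\F}{\mathcal F}

\begin{document}

\title{Statistics of S-matrix poles under Wigner's invariance:\\
a classification and an extremal principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider ensembles of causal, passive, energy-dependent $S$-matrices
which are given for every number of channels, are invariant under constant
rotations of the channels (Wigner's invariance), and are reproduced when a
channel is closed. For orthogonal and unitary symmetry we find all of them.
They are the mixtures of the perfect absorber and of random-matrix cavities,
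taken at a reparametrized energy, with a passive medium attached. Among the
lossless stationary ensembles of this kind with a given level density,
random-matrix theory has the largest truncated mean resonance widths and
the smallest variance of the Wigner time delay, whenever its variance is
finite. Equality in a single one of these inequalities forces the
random-matrix law for the entire $S$-matrix. Within this class, and for
broken time-reversal invariance, the random-matrix mean density of poles
therefore implies the determinantal statistics conjectured by Fyodorov,
Titov and Sommers.
\end{abstract}

When a chaotic cavity is connected to $M$ scattering channels, its levels
leave the real axis and become poles $Z_k=x_k-iy_k$ of the $M\times M$
scattering matrix. The resonance positions $x_k$ and half-widths $y_k$ are
believed to have universal statistics. One would like to know these
statistics, and also which properties of a scatterer enforce them.

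The first question has been studied with a random Hamiltonian \cite{VWZ} or
a random unitary evolution, see \cite{FSav} for a recent review. The main
steps were: (i) the calculation of the mean density of poles
\cite{FS97,SFT}; (ii) the conjecture of Fyodorov, Titov and Sommers
\cite{FTS} that for broken time-reversal invariance all correlations follow
from one explicit kernel; (iii) the derivation of that kernel for Gaussian
Hamiltonians \cite{FK} and for random contractions \cite{ZS,FS03}. The
conjecture was supported by two tests, the mean density of poles and the
fluctuations of the Wigner time delay. As noted in \cite{FTS,FK}, these
tests do not by themselves fix even the two-point function of the poles.

The second question belongs to the approach which postulates symmetries of
the $S$-matrix instead of a Hamiltonian. At one energy it gives Dyson's
circular ensembles and the Poisson kernel \cite{MPS}, but poles require the
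whole energy dependence. For that purpose Wigner \cite{Wig} proposed that
the law of the {\it function} $S(E)$ is invariant under constant phase
shifts. Brouwer, Frahm and Beenakker \cite{BFB} showed that the
random-matrix model has the many-channel form of this invariance; for a
related one-channel construction see \cite{NV}. The levels of a closed
system have been characterized by a free energy \cite{EHL}, by loop
equations \cite{BH} and by equilibrium equations \cite{As}, all of which
start from the logarithmic interaction.

Here we solve the converse problem to that of \cite{BFB}. We find all
ensembles that have Wigner's invariance and are consistent under closing a
channel. Among the lossless stationary ones, random-matrix theory turns out
to be extremal. As a result, each of the two tests of \cite{FTS} is
conclusive within this class.

Before stating the results we fix the terminology. Let $\beta=1$ or $2$ for
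preserved or broken time-reversal invariance; for $\beta=1$ all scattering
matrices below are symmetric. A {\it rotation} is a map $S\mapsto VSV'$ with
constant unitary $V,V'$, where $V'=V^T$ if $\beta=1$. The circular ensemble
is the rotation invariant law on unitary scattering matrices. An
{\it $S$-function} is an analytic function on $\im z>0$ with $\|S(z)\|\le1$.
The $S$-functions of a given size form a compact metrizable space under
locally uniform convergence, and convergence in law refers to this topology.

Terminating the last $N$ channels of a scatterer $T$ by a medium with
scattering matrix $\Phi$ gives the $S$-function
\begin{equation}\label{star}
T\star\Phi=A+B\Phi(1-D\Phi)^{-1}C,\qquad
T=\begin{pmatrix}A&B\\ C&D\end{pmatrix}.
\end{equation}
If $T$ is rotation invariant in law and independent of $\Phi$, the inverse
exists almost surely for all $z$. Indeed, by the maximum principle an
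eigenvalue $1$ of $D\Phi$ would be present at every $z$. At a fixed $z$ it
has probability zero, because $D$ and $e^{i\theta}D$ have the same law.

We call a sequence of random $M\times M$ $S$-functions $S_M$,
$M=1,2,\dots$, a {\bf Wigner family} if
\begin{itemize}
\item[(W1)] the law of each $S_M$ is invariant under rotations;
\item[(W2)] $S_{M+1}\star1$ has the same law as $S_M$.
\end{itemize}
The family is {\it regular} if, in addition, each $S_M$ is lossless (it
continues analytically across the real axis and is unitary there), its law
is invariant under real shifts of $z$, and
\begin{equation}
\av{\tau_M}=2,\qquad \tau_M=\Tr Q_M,\quad Q_M=-iS_M^\dagger\,dS_M/dx\ge0 .
\end{equation}
Here $\tau_M/M$ is the Wigner time delay, and the value $2$ means that the
mean level density is $1/\pi$.

The basic example is an arbitrary $N$-channel medium $\Phi(z)$ seen through
a chaotic junction,
\begin{equation}
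J_M(\Phi)=U\star\Phi ,
\end{equation}
where $U$ is an independent circular matrix of size $M+N$. It is regular
whenever $\Phi$ is lossless and stationary with mean total delay $2$,
whether the medium is chaotic, integrable or localized. The random-matrix
$S$-function is the limit of the stub model of \cite{BB,BFB},
\begin{equation}\label{RM}
S^{\RM}_M(z)=\lim_{N\to\infty}J_M\big(e^{2iz/N}1_N\big).
\end{equation}
We shall verify that this limit exists in law and is a regular Wigner
family. Our first result is the classification.

\medskip\noindent{\bf Theorem 1.} {\it Let $\Phi(z)$ be an $S$-function with
values in the operators on $\ell^2$, such that $\Phi(z)-1$ is of trace
class, and let $\Phi_k$ be its upper left $k\times k$ corner. Let $h$ be
analytic on $\im z>0$ with $\im h\ge0$. Then the limit in law
\begin{equation}\label{class}
S^{\Phi,h}_M(z)=\lim_{k\to\infty}S^{\RM}_{M+k}\big(h(z)\big)\star\Phi_k(z)
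\end{equation}
exists and is a Wigner family. Conversely, every Wigner family is a mixture,
with a mixing law independent of $M$, of the families \eqref{class} and of
the perfect absorber $S_M\equiv0$. Moreover, for $S_M=S_M^{\Phi,h}$ and
$M\to\infty$ one has in probability
\begin{equation}\label{rec}
\Tr\prod_{l=1}^p\big(1-S_M(z_l)^\dagger S_M(w_l)\big)\to
\Tr\prod_{l=1}^p\big(1-\Phi(z_l)^\dagger\Phi(w_l)\big)
-2i\delta_{p1}\big(h(w_1)-\overline{h(z_1)}\big).
\end{equation}}

\noindent By \eqref{rec}, the unitary invariants of the medium can be read
off from the family by opening many channels.

To describe the poles at arbitrary coupling we insert a barrier with a
constant reflection matrix $-r$, $\|r\|<1$:
\begin{equation}\label{bar}
S^r=U_r\star S,\quad
U_r=\begin{pmatrix}-r&(1-rr^\dagger)^{1/2}\\ (1-r^\dagger r)^{1/2}&r^\dagger
\end{pmatrix},\quad
\det S^r=\frac{\det(S-r)}{\det(1-r^\dagger S)} .
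\end{equation}
The poles $Z_k$ of $S^r$ are the complex conjugates of the zeros of
$\det(S-r)$. By (W1) we may take $r=\diag(r_1,\dots,r_M)$ with $0\le r_j<1$.
The coupling constants of \cite{FTS} are then $g_j=(1+r_j^2)/(1-r_j^2)$.
For $h(z)=z$ and a constant medium $\Phi=\diag(r_1,r_2,\dots)$, the trace
class condition in Theorem 1 reads $\sum_j 1/g_j<\infty$. This is the
finiteness hypothesis of the conjecture for positive couplings.

For a regular family let $P(dy)$ be $\pi$ times the mean number of poles of
$S_M^r$ per unit energy with half-width in $dy$. Its total mass is at most
one, as shown below, and we put any missing mass at $y=\infty$. The
{\it truncated mean half-width} is
\begin{equation}
W_{M,r}(y)=\int\min(y,y')\,P(dy').
\end{equation}

\medskip\noindent{\bf Theorem 2.} {\it For every regular Wigner family,
\begin{align}
W_{M,r}(y)&\le W^{\RM}_{M,r}(y)&&\text{for all $M$, $r$ and $y>0$},
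\label{ineqW}\\
\Var\tau_M&\ge\Var\tau_M^{\RM}&&\text{for all $M$ with $\beta M>2$}.
\label{ineqT}
\end{align}
If equality holds in \eqref{ineqW} for one triple $(M,r,y)$, or in
\eqref{ineqT} for one $M$, then $S_{M'}$ has the law of $S^{\RM}_{M'}$ for
every $M'$. More generally, if along a sequence of regular Wigner families
one such left-hand side tends to its right-hand side, then $S_{M'}$
converges in law to $S^{\RM}_{M'}$ for every $M'$.}

\medskip
The known value of the right-hand side of \eqref{ineqT} is
$16/[(M+1)(\beta M-2)]$ \cite{MS}. For $\beta=2$ the poles of $S^{\RM}$ are
also known. The eigenvalues $\lambda=e^{2iz/N}$ of $U^\dagger(r\oplus1_N)$
solve $\det(\lambda J_M(\lambda1_N)-r)=0$, so the poles are the scaling
limit of the spectra of random contractions. By \cite{ZS,FS03} their
$n$-point functions are $\det[K(Z_l,Z_m)]$, with the kernel of \cite{FTS}:
\begin{equation}\label{kern}
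K(Z_1,Z_2)=\frac{\sqrt{\nu(y_1)\nu(y_2)}}{2\pi}\int_{-1}^1du\,
e^{iu(x_1-x_2)-u(y_1+y_2)}\prod_{j=1}^M\Big(1+\frac u{g_j}\Big).
\end{equation}
Here $\int_0^\infty \nu(y)e^{-2uy}dy=\prod_j(1+u/g_j)^{-1}$. Thus
Theorem 2 has the following consequence.

\medskip\noindent{\bf Corollary.} {\it Suppose a regular Wigner family with
$\beta=2$ has the random-matrix mean density of poles for one choice of $M$
and $r$, or the random-matrix variance of $\tau_M$ for one $M\ge2$. Then for
all channel numbers and all barriers its poles are determinantal with the
kernel \eqref{kern}.}

\medskip
The proof of Theorem 1 follows the ergodic method of Olshanski and Vershik
\cite{OV}, with a Lindeberg replacement as the main estimate. Closing a
channel is the projection between unitary groups studied by Neretin
\cite{Ner}. The use of $\det S$ at complex energy to count poles is taken
from \cite{CAF,FST}.

Let us begin with some elementary properties. Terminations can be performed
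successively: $(T\star\Phi')\star\Phi=T\star(\Phi\oplus\Phi')$. The matrix
$U\star1$ is unitary and rotation invariant, hence circular. Therefore
$J_M(\Phi)$ is a Wigner family, and its law does not change if $\Phi$ is
rotated or replaced by $\Phi\oplus1$. Closing a channel is almost surely
continuous under a rotation invariant law. Hence limits of Wigner families
are Wigner families, and their convergence has to be checked only for large
$M$.

In terms of the blocks of $U$, put
\[
\psi=(1-D\Phi)^{-1}C,\qquad \chi=B(1-\Phi D)^{-1},\qquad
G=(1-D\Phi)^{-1}D .
\]
Since $U$ maps the block column $(1,\Phi\psi)$ to $(J_M,\psi)$, unitarity
gives
\begin{equation}\label{flux}
1-J_M(\Phi)^\dagger J_M(\Phi')=
\psi(\Phi)^\dagger\,(1-\Phi^\dagger\Phi')\,\psi(\Phi').
\end{equation}

Every Wigner family is approximately of the form $J_M(\Phi)$. For $N\ge M$
the corner $A$ of $U$ has a density proportional to
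$\det(1-A^\dagger A)^{\beta(N-M+1)/2-1}$ \cite{FM}. A rotation of the last
$N$ channels brings $B$ and $C$ to the form they have in
$U_{-A}\oplus1_{N-M}$. Unitarity then leaves free only the last block, which
can be rotated to $1$. By (W1) and (W2),
\begin{equation}\label{key}
J_M(S_N)\ \text{has the law of}\ S_M^{-A},\qquad
\text{with $A$ independent of $S_M$}.
\end{equation}
The density shows that $\|A\|/(1-\|A\|)\to0$ in mean square as $N\to\infty$.
In particular $J_M(S_N)\to S_M$ in law, uniformly over all Wigner families.

If $S$ is lossless, $\det S^r$ is a Blaschke product times $e^{i\tau_0z}$
with $\tau_0\ge0$. Writing $\tau^r$ for the total delay of $S^r$, we have
\begin{equation}\label{sums}
\tau^r(x)=\tau_0+\sum_k\frac{2y_k}{(x-x_k)^2+y_k^2},\qquad
-\ln|\det S^r(z)|=\tau_0\im z+\sum_k\ln\Big|\frac{z-Z_k}{z-\bar Z_k}\Big| .
\end{equation}
By \eqref{bar}, $\tau^r-\tau=-2\frac{d}{dx}\arg\det(1-r^\dagger S)$, so that
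\begin{equation}\label{dtau}
|\tau^r-\tau|\le\frac{2\|r\|}{1-\|r\|}\,\tau .
\end{equation}
Both $\tau^r-\tau$ and $\ln|\det(1-r^\dagger S)|$ have zero average over the
phase of $S$. Now average \eqref{sums} for a regular family. The integrals
over $x$ of the $k$th terms are $2\pi$ and $2\pi\min(y,y_k)$. Hence the mass
of $P$ at infinity is $\av{\tau_0}/2$, and
\begin{equation}\label{jensen}
\av{\Psi(S_M(iy))}=-2W_{M,r}(y),\qquad \Psi(S)=\ln|\det(S-r)| .
\end{equation}

Next we need estimates that are uniform in the size of the medium. Let
$\omega$ be a diagonal entry of a circular matrix of size $M+1$. Its density
on the unit disc is proportional to $(1-|\omega|^2)^{\beta M/2-1}$. Let
$\epsilon_p$ be the $L^p$ norm of $\omega/(1-\omega)$, where $p\ge1$. It is
finite for $p<1+\beta M/2$ and tends to zero as $M\to\infty$.

\medskip\noindent{\bf Lemma 1.} {\it For any $N$, any contraction $\Phi$ and
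any unit vectors $u,v$, the $L^p$ norm of $u^\dagger Gv$ is at most
$c\epsilon_p$, and those of $\|u^\dagger\psi\|^2$ and $\|\chi v\|^2$ are at
most $1+c\epsilon_p$. Here $c$ is an absolute constant.}

\smallskip\noindent{\it Proof.} A rotation of $\Phi$ can be absorbed in
$U,u,v$. So take $\Phi=\diag(\sigma_j)$ with $0\le\sigma_j\le1$, and replace
$\sigma_j$ by $(\sigma_j+\zeta)/(1+\sigma_j\zeta)$. Then $G,\psi,\chi$ are
rational in $\zeta$ without poles in the open unit disc. By subharmonicity
the moments at $\zeta=0$ are bounded by their averages over $|\zeta|=1$,
where the medium is unitary. After another rotation we may thus assume
$\Phi=1$.

In that case $CC^\dagger=1-DD^\dagger$ and $B^\dagger B=1-D^\dagger D$ give
\begin{equation}\label{rho}
\rho:=\psi\psi^\dagger=\chi^\dagger\chi=1+G+G^\dagger .
\end{equation}
By polarization it suffices to bound $u^\dagger Gu$. For $\beta=1$ the
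matrix $G$ is symmetric, so real $u$ suffice. By invariance it remains to
consider $G_{11}$. Closing the other $N-1$ channels first, we get
$G_{11}=\omega/(1-\omega)$, where $\omega$ is the last diagonal entry of the
circular matrix $U\star1_{N-1}$. \hfill$\square$

\medskip
Fix $M\ge3$, finitely many energies $z_l$, and a $C^2$ function $f$ of the
corresponding values of an $S$-function. Put $\F(\Phi)=\av{f(J_M(\Phi))}$.
Below $\|\cdot\|_1$ and $\|\cdot\|_2$ are the trace and Hilbert--Schmidt
norms, maximized over the $z_l$.

\medskip\noindent{\bf Lemma 2.} {\it With a constant $c$ depending only on
$M$ and $f$,
\begin{equation}\label{lip}
|\F(\Phi)-\F(\Phi')|\le c\|\Phi-\Phi'\|_1 .
\end{equation}
Further, let $0\le k\le N$ and define $h$ by $2ih=\sum_{j>k}(\Phi_{jj}-1)$,
so that $\im h\ge0$. As $n\to\infty$ through the powers of two,
\begin{equation}\label{lind}
\limsup\big|\F(\Phi)-\F(\Phi_k\oplus e^{2ih/n}1_n)\big|
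\le c\,\|\Phi-\Phi_k\oplus1\|_2^2 .
\end{equation}}

\noindent{\it Proof.} Along a segment $\Phi+tY$ of contractions, $J_M$ is a
bounded rational function of $t$, with derivatives $\chi Y\psi$ and
$2\chi YGY\psi$. Expand $Y$ into rank one terms by its singular value
decomposition. Lemma 1 with $p=2$ and H\"older's inequality give
\[
\av{\|\chi Y\psi\|^2}+\av{\|\chi YGY\psi\|}\le c\|Y\|_1^2 .
\]
So the first and second derivatives of $\F$ along the segment are bounded by
$c\|Y\|_1$ and $c\|Y\|_1^2$. This proves \eqref{lip}.

Now let $Y$ consist of the off-diagonal entries of $\Phi$ in row $j$ and
column $j$. Reversing the sign of the $j$th basis vector is a rotation which
takes $\Phi$ to $\Phi-2Y$. Thus $\F$ has equal values at the two ends of
this segment, and its value at the midpoint $\Phi-Y$ differs from them by at
most $c\|Y\|_1^2\le2c\|Y\|_2^2$. Doing this for each $j>k$ in turn replaces
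$\Phi$ by $\Phi_k\oplus\diag(\Phi_{jj})_{j>k}$, with the error allowed in
\eqref{lind}.

Pad the diagonal block with ones to size $n$ and conjugate it by an
orthogonal matrix with entries $\pm n^{-1/2}$. All its diagonal entries
become $1+2ih/n$. Remove the off-diagonal ones as before, at a cost
$c\sum_{j>k}|\Phi_{jj}-1|^2$. Finally, replacing $1+2ih/n$ by $e^{2ih/n}$
costs $O(1/n)$ by \eqref{lip}. \hfill$\square$

\medskip
Let us now construct the limit \eqref{RM}. For $\Phi=e^{2iz/N}1_N$ and $k=0$
the right-hand side of \eqref{lind} is $O(1/N)$, and $h=z+O(1/N)$. Together
with \eqref{lip} this shows that $\F(e^{2iz/N}1_N)$ is a Cauchy sequence.
By compactness the limit exists, and it is a stationary Wigner family.

To see that it is regular, let $\Phi$ be lossless and rotated so that
$\Phi(0)=1$ and $\Phi'(0)=i\diag(d_j)$. The $d_j$ are its proper delay
times. Differentiating \eqref{flux}, we find that the total delay of
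$J_M(\Phi)$ at $x=0$ is
\begin{equation}\label{delay}
\tau=\sum_jd_j\rho_{jj} .
\end{equation}
Each $\rho_{jj}$ is distributed as $(1-|\omega|^2)/|1-\omega|^2$, which is
positive and has mean one. For the stub model $d_j=2/N$. Hence $\av\tau=2$,
the moments $\av{\tau^{5/4}}$ are bounded in $N$, and
$\operatorname{Prob}(\tau<\delta)\le2\operatorname{Prob}(\rho_{11}<\delta)$.

The $5/4$ power of the first sum in \eqref{sums} is at least the sum of the
$5/4$ powers of its terms. Integrating over $x$ shows that the mean density
of poles with $y_k<\delta$ is $O(\delta^{1/4})$. If there is no such pole
with $|x_k|\le R+1$, a termwise comparison of the two sums gives
\[
-\ln|\det S(z)|\le c(R,\delta)\int_0^1\tau\,dx
\qquad\text{for }|\re z|\le R,\quad 0\le\im z\le\delta/2 .
\]
This bounds $S(\bar z)=(S(z)^\dagger)^{-1}$. So with probability close to
one, uniformly in $N$, the stub model is analytic and bounded by a constant
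in a fixed neighbourhood of any given real interval. By Vitali's theorem the
limit is lossless, and the convergence extends to the real axis together
with derivatives. The bounds on $\tau$ now give $\av{\tau^{\RM}_M}=2$, and
$\tau_M^{\RM}>0$ almost surely.

A similar comparison gives
\begin{equation}\label{UI}
\Big(\int_0^1\big|\ln|\det S^r(x+iy)|\big|^{5/4}dx\Big)^{4/5}
\le c(y)\int_0^1\tau^r\,dx .
\end{equation}
Indeed, the $k$th term on the left has norm at most a constant times
$y_k/(1+|Z_k|^2)$, and the $k$th term on the right is at least
$y_k/(1+|Z_k|^2)$. By stationarity and \eqref{dtau}, the variables
$\Psi(S(iy))$ of the stub model are therefore uniformly integrable in $N$,
locally uniformly in $y>0$.

\medskip
We are ready to prove Theorem 1. Since
$J_M(\Phi_k\oplus e^{2ih/n}1_n)=J_{M+k}(e^{2ih/n}1_n)\star\Phi_k$, we have
\[
\F(\Phi_k,h):=\lim_{n\to\infty}\F(\Phi_k\oplus e^{2ih/n}1_n)
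=\av{f(S^{\RM}_{M+k}(h)\star\Phi_k)} .
\]
By \eqref{lip} this is a Lipschitz function of $h$, and of $\Phi_k\oplus1$
in trace norm. As $\Phi_k\oplus1\to\Phi$ in trace norm, the limit
\eqref{class} exists and is a Wigner family.

For the converse we need two more observations. First, rotate an
$S$-function of finite size so that $\Phi(z_0)=\diag(\sigma_j)$ at a given
point $z_0$, with $0\le\sigma_1\le\sigma_2\le\dots$. Put $q=\diag(q_j)$,
$q_j=1-\sigma_j^2$, and $\lambda=(z-z_0)/(z-\bar z_0)$. Then
\begin{equation}\label{pick}
\Phi(z)-1=q^{1/2}m(z)q^{1/2},\qquad \|m(z)\|\le(1-|\lambda|)^{-1},
\end{equation}
with $m$ analytic. Indeed, if $\Phi=\sum c_n\lambda^n$, then for $n\ge1$ the
block matrix
$\left(\begin{smallmatrix}c_0&0\\c_n&c_0\end{smallmatrix}\right)$ is a
contraction. This forces $c_n=q^{1/2}\gamma_nq^{1/2}$ with
$\|\gamma_n\|\le1$ \cite[Ch.~IV]{FF}. For the constant term use
$1-\sigma_j\le q_j$. With $t=\Tr q$, it follows from \eqref{pick} that
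\begin{equation}\label{tail}
\|\Phi-1\|_1\le ct,\qquad
\|\Phi-\Phi_k\oplus1\|_2^2\le c\,q_{k+1}t\le\frac{ct^2}{k+1} .
\end{equation}

Secondly, for any contraction $\Phi$,
\begin{equation}\label{black}
\av{\|J_M(\Phi)\|^2}\;\Tr(1-\Phi^\dagger\Phi)\le c(M).
\end{equation}
To see this, take $\Phi=\diag(\sigma_j)$ and let $\psi_j$ be the rows of
$\psi$. By \eqref{flux}, $\sum_jq_j\|\psi_j\|^2\le M$. Write
$J_M=T\star\sigma_j$, where $T$ has size $M+1$ and is obtained by
terminating the other channels of the medium. Then
$\psi_j=C_T/(1-\sigma_jD_T)$, so $\|\psi_j\|\ge\|C_T\|/2$. Rotation
invariance of $T$ makes $\av{\|C_T\|^2}$ a fixed positive multiple of
$\av{\Tr T^\dagger T}$. Also $\|J_M\|\le\|T\|$, because
$T\star\sigma_j=\|T\|\,\big((T/\|T\|)\star(\|T\|\sigma_j)\big)$. Hence
$\av{\|J_M\|^2}\le c\av{\|\psi_j\|^2}$ for each $j$, which gives
\eqref{black}.

Now take any Wigner family. Let $\Phi^N$ be $S_N$, rotated as above at
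$z_0=i$ and padded with ones. The data $t\in[0,\infty]$, $(q_j)$,
$(m_{jl}(z))$ and $\Tr(\Phi^N(z)-1)/(1+t)$ range over a compact metrizable
space. Along a subsequence they converge in law, and by Skorokhod's theorem
we may assume that they converge almost surely. Fix an outcome.

If $t\to\infty$, then $\Tr(1-\Phi^N(z)^\dagger\Phi^N(z))\to\infty$ at every
$z$, by the first bound in \eqref{tail} with base point $z$. So
$J_M(\Phi^N)\to0$ by \eqref{black}.

If $t$ has a finite limit, the limiting $q$ is of trace class. Then
$\Phi=1+q^{1/2}mq^{1/2}$ is a medium as in Theorem 1, being the weak limit
of $\Phi^N$. The limit
\[
2ih=\lim_{k\to\infty}\lim_{N\to\infty}\sum_{j>k}(\Phi^N_{jj}-1)
=\lim_{N\to\infty}\Tr(\Phi^N-1)-\Tr(\Phi-1)
\]
exists locally uniformly, and $\im h\ge0$. Apply \eqref{lind} and
\eqref{tail} to $\Phi^N$, and let first $N$ and then $k$ tend to infinity.
The Lipschitz property of $\F(\Phi_k,h)$ gives
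$\F(\Phi^N)\to\av{f(S_M^{\Phi,h})}$.

Averaging over the outcome and using \eqref{key}, we obtain the required
mixture. The mixing law was chosen without reference to $M$.

It remains to prove \eqref{rec}. For a finite medium,
$\psi(\Phi)=\psi(1)+G(\Phi)(\Phi-1)\psi(1)$. Expand $\Phi-1$ into rank one
terms and use Lemma 1 and \eqref{rho}. It follows that
$u^\dagger(\psi(\Phi)\psi(\Phi')^\dagger-1)v\to0$ in every $L^p$ as
$M\to\infty$. This holds uniformly in $N$, in the unit vectors $u,v$, and in
media with bounded $\|\Phi-1\|_1$ and $\|\Phi'-1\|_1$. By \eqref{flux}, the
left-hand side of \eqref{rec} for $J_M(\Phi)$ equals
\[
\Tr\prod_l X_l\,\psi(\Phi(w_l))\,\psi(\Phi(z_{l+1}))^\dagger,\qquad
X_l=1-\Phi(z_l)^\dagger\Phi(w_l),\quad z_{p+1}=z_1 .
\]
Expanding the $X_l$ in the same way, we see that this tends to
$\Tr\prod_lX_l$ in mean, with the same uniformity. The uniformity allows us
to apply this to $\Phi_k\oplus e^{2ih/n}1_n$ and to let $n$ and $k$ tend to
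infinity before $M$. This gives \eqref{rec} and completes the proof of
Theorem 1.

\medskip
Let us turn to Theorem 2. Both of its equality cases will be reduced to the
following criterion. For a medium $\Phi$ write the singular values of
$\Phi(iy)$ as $e^{-s_j}$, and put $|s|=\sum_js_j$. If $\Phi$ is a member of
a regular family, \eqref{jensen} with $r=0$ gives
\begin{equation}\label{means}
\av{|s|}\le2y .
\end{equation}

\noindent{\bf Lemma 3.} {\it Let $\Phi^n$ be members of regular Wigner
families. Suppose that, for one $y>0$, $\max_js_j\to0$ and $|s|\to2y$ in
probability. Then $J_M(\Phi^n)\to S_M^{\RM}$ in law for all $M$.}

\smallskip\noindent{\it Proof.} Normalize $\Phi^n$ at $z_0=iy$. By
\eqref{tail}, $\|\Phi^n-1\|_2\to0$ in probability, and the functions
$h_n=\Tr(\Phi^n-1)/2i$ form a tight sequence. By Lemma 2 with $k=0$, it is
enough to show that every limit point $h$ equals $z$.

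We have $h(iy)=iy$ and $2\im h_n(z)=-\ln|\det\Phi^n(z)|+o(1)$. By
stationarity, $\im h=y$ on the whole line $\im z=y$. Being harmonic and
nonnegative, $\im h$ must then be $\alpha\im z+(1-\alpha)y$, with a possibly
random $\alpha\in[0,1]$. Fatou's lemma and \eqref{means} give
$\av{\im h(iy')}\le y'$ for all $y'>0$. Letting $y'\to0$ we find $\alpha=1$.
\hfill$\square$

\medskip
Consider first the time delay, with $\beta M>2$. The variables $\rho_{jj}$
in \eqref{delay} are exchangeable and square integrable, and the law of a
pair of them does not depend on $N$. Put
\[
a=\av{\rho_{11}\rho_{22}},\qquad b=\tfrac12\av{(\rho_{11}-\rho_{22})^2}.
\]
Then $b>0$, as one sees for $N=2$ near a junction which couples only one of
the two channels of the medium to the leads. The mean square of
\eqref{delay} over $U$ is $a(\sum d_j)^2+b\sum d_j^2$. If $\Var\tau_M$ is
finite, \eqref{key} and \eqref{dtau} therefore yield the identity
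\begin{equation}\label{var}
\Var\tau_M=4(a-1)+\lim_{N\to\infty}\Big[a\Var\tau_N+b\av{\Tr Q_N^2}\Big].
\end{equation}
The stub model has variance $4(a-1)+4b/N$, so $\Var\tau_M^{\RM}\le4(a-1)$ by
Fatou's lemma. By \eqref{var} this is an equality, and for $S^{\RM}$ the
bracket tends to zero. This proves \eqref{ineqT}.

Suppose $\Var\tau_M\to4(a-1)$ along a sequence of families $S^n$. Choose
$N_n\to\infty$ so that the bracket tends to zero for $\Phi^n=S^n_{N_n}$. By
stationarity and integration over the energy, for each real $x$ we have in
probability
\begin{equation}\label{flat}
\|\Phi^n(x)-\Phi^n(0)\|\to0,\qquad
\det\Phi^n(x)/\det\Phi^n(0)\to e^{2ix}.
\end{equation}
The Poisson integral extends \eqref{flat} locally uniformly to the upper
half-plane. Thus Lemma 3 applies, and \eqref{key} gives $S^n\to S^{\RM}$.

We also record a by-product: {\it every constant unitary scattering matrix
$T_0$ of size $L$ lies in the support of the law of $S^{\RM}_L$.} Indeed,
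\eqref{flat} holds for $S^{\RM}_N$ as $N\to\infty$. So for large $N$, with
positive probability some rotation of $S_N^{\RM}$ is close in norm to
$T_0\oplus(-1_{N-L})$ on a given compact set. By (W1), $S_N^{\RM}$ itself is
then close to it with positive probability. Closing the last $N-L$ channels,
for which $1-D$ is close to $2$, gives a function close to $T_0$.

\medskip
Finally we treat the widths. Fix $M$ and $r$, and for $s_j\ge0$ put
\[
F(s)=\big\langle\Psi\big(J_M(\diag(e^{-s_j}))\big)\big\rangle .
\]
This function is symmetric and is unchanged by appending zeros to $s$.

Fix $s_1+s_2=\eta$ and the other coordinates, and give the first two entries
of the medium the values $\varphi$ and $e^{-\eta}/\varphi$. Then
$\det(J_M-r)$ is rational in $\varphi$ and bounded on the annulus
$e^{-\eta}\le|\varphi|\le1$. By Jensen's formula the circular mean of its
log-modulus is convex in $\ln|\varphi|$. The phase of $\varphi$ is absorbed
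by a rotation, so $F(\xi,\eta-\xi,s_3,\dots)$ is convex in $\xi$. It is also
symmetric about $\eta/2$. Thus $F$ cannot increase when two coordinates are
moved towards each other. In other words, $F(s)\ge F(s')$ whenever $s$
majorizes $s'$.

Put $t=|s|$. For large $n$ the vector $s$, padded with zeros, majorizes the
vector with $n$ entries $t/n$. If $0<\xi<t$ and $\xi\le\max_js_j$, it also
majorizes the vector with one entry $\xi$ and $n$ entries $(t-\xi)/n$.
Letting $n\to\infty$ we obtain
\begin{align}
F(s)&\ge\Lambda(t):=\av{\Psi(S_M^{\RM}(it/2))}=-2W^{\RM}_{M,r}(t/2),
\label{maj1}\\
F(s)&\ge\Lambda_\xi(t):=
\big\langle\Psi\big(T(i(t-\xi)/2)\star e^{-\xi}\big)\big\rangle,
\qquad T=S^{\RM}_{M+1}.\label{maj2}
\end{align}
The first limit is justified by \eqref{UI}. For the second, use the identity
\[
\det(T\star\varphi-r)=
\frac{\det(A_T-r)-\varphi\det(T-r\oplus0)}{1-\varphi D_T}.
\]
The mean of its log-modulus over $|\varphi|=e^{-\xi}$ is
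$\ln\max\big(|\det(A_T-r)|,\,e^{-\xi}|\det(T-r\oplus0)|\big)$. This is
uniformly integrable by \eqref{UI} for $M+1$ channels. The same bound shows
that $\Lambda_\xi(t)$ is continuous in $t>\xi$.

\medskip\noindent{\bf Lemma 4.} {\it The function $\Lambda$ is decreasing and
strictly convex, and $\Lambda_\delta(t)>\Lambda(t)$ for $0<\delta<t$.}

\smallskip\noindent{\it Proof.} Consider a block on the channels $1$ and
$M+1$ which equals $\diag(\sigma,-\sigma')$ conjugated by the real rotation
through an angle $\theta$. Terminating its second channel by $\varphi$ gives
\begin{equation}\label{block}
\frac{\sigma\cos^2\theta-\sigma'\sin^2\theta+\varphi\sigma\sigma'}
{1-\varphi(\sigma\sin^2\theta-\sigma'\cos^2\theta)} .
\end{equation}
If $\sigma,\sigma',\varphi\in(0,1]$ and $\varphi\sigma<1$, this varies
continuously from $\sigma$ to $-\sigma'$ as $\theta$ goes from $0$ to
$\pi/2$. So it takes the value $r_1$ whenever $\sigma>r_1$.

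Fix $y>0$. By the statement on the support, with positive probability all
singular values of $T(iy)$ exceed $r_1$. At least one of them is less than
one, because $\tau^{\RM}_{M+1}>0$. By \eqref{block} with $\varphi=1$, some
rotation of such a $T$ makes $\det(T\star1-r)$ vanish at $iy$. This function
is not identically zero, since $T\star1$ is unitary on the real axis. By
Hurwitz's theorem an open set of rotations produces a zero near $iy$, so by
(W1) such a zero occurs with positive probability. Hence $P^{\RM}$ charges
every interval. Consequently $W^{\RM}_{M,r}$ is increasing and strictly
concave, which is the first claim.

Next, \eqref{maj1} and \eqref{maj2} imply
$\Lambda(t)\le\Lambda_\xi(t)\le\Lambda_\delta(t)$ for $0<\xi<\delta$.
Suppose that $\Lambda_\delta(t)=\Lambda(t)$, and consider the random analytic
function
\[
\zeta\mapsto\det\big(T(i(t-\zeta)/2)\star e^{-\zeta}-r\big),
\qquad 0<\re\zeta<\delta .
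\]
By stationarity and (W1), its mean log-modulus is $\Lambda_{\re\zeta}(t)$,
which is constant. Taking the Laplacian, we see that almost surely it has no
zeros. On the other hand, let $T_0$ be the constant unitary matrix formed by
the above block with $\sigma=\sigma'=1$ and by the identity on the other
channels. Choose $\theta$ so that \eqref{block} equals $r_1$ at
$\varphi=e^{-\delta/2}$. For $T=T_0$ the function has an isolated zero at
$\zeta=\delta/2$. Since $T_0$ lies in the support, Hurwitz's theorem gives a
zero with positive probability. This is a contradiction. \hfill$\square$

\medskip
Now let $s$ correspond to $S_N(iy)$ for a regular Wigner family. The function
$\Psi$ is upper semicontinuous and bounded above, so \eqref{key} and
\eqref{jensen} give
\begin{equation}\label{usc}
\limsup_{N\to\infty}\av{F(s)}\le-2W_{M,r}(y).
\end{equation}
Let $\kappa\le0$ be the slope of a supporting line of $\Lambda$ at $2y$. Then
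\begin{align}
\av{F(s)}-\Lambda(2y)={}&\av{F(s)-\Lambda(|s|)}
+\big\langle\Lambda(|s|)-\Lambda(2y)-\kappa(|s|-2y)\big\rangle\nonumber\\
&+\kappa\big(\av{|s|}-2y\big).\label{three}
\end{align}
The three terms are nonnegative, by \eqref{maj1}, by convexity and by
\eqref{means} respectively. Since $\Lambda(2y)=-2W^{\RM}_{M,r}(y)$, this
proves \eqref{ineqW}.

Suppose $W_{M,r}(y)\to W^{\RM}_{M,r}(y)$ along a sequence of families $S^n$.
By \eqref{usc} we can choose $N_n\to\infty$ so that \eqref{three} tends to
zero for $\Phi^n=S^n_{N_n}$. The second term and strict convexity force
$|s|\to2y$ in probability. Fix $0<\delta<2y$. By \eqref{maj2}, Lemma 4 and
continuity, $F(s)-\Lambda(|s|)$ is bounded below by a positive constant when
$\max_js_j\ge\delta$ and $|s|$ is near $2y$. So the first term forces
$\max_js_j\to0$ in probability. Lemma 3 and \eqref{key} give
$S^n\to S^{\RM}$. The equality cases are those of a constant sequence, and
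Theorem 2 is proved.

\medskip
In conclusion, for orthogonal and unitary symmetry we have described all
causal, passive scattering ensembles that have Wigner's invariance and are
consistent under closing a channel. These two properties leave the freedom of
attaching a medium to a random-matrix cavity and of reparametrizing the
energy. In a lossless stationary ensemble of given level density, any
departure from the random-matrix law strictly lowers every truncated mean
width, and for $\beta M>2$ strictly raises the variance of the time delay.
One such number therefore decides whether all statistics of the poles are
the universal ones. We have not treated symplectic symmetry. Whether (W1)
and (W2) hold for a given deterministic cavity is a separate question, which
we do not address.

\end{document}
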